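# Implicit Regularization Reaches the Information-Theoretic Limit for Tall Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrized models trained by gradient descent can fit noisy data exactly and still predict well. We show that for the standard matrix factorization $UV^\top$ this happens with no loss in sample size or error, provided the target is tall. Let the target be a $p\times d$ matrix of fixed rank $r$ with distinct singular values and $p\gg d$. It is observed through $n$ Gaussian measurements with noise variance $\sigma^2$. Whenever $n/(rp)$ tends to a constant larger than one, plain gradient descent from small random initialization converges to an interpolator with squared error $(1+o(1))\,\sigma^2 rp/(n-rp)$. To leading order, $rp$ is the number of degrees of freedom and this error is the minimax risk, constants included. We also prove that every convex regularizer needs $(2-o(1))rp$ measurements, even without noise.

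## 1 Introduction

A model *overfits benignly* if it has zero training loss on noisy data and small test loss (Bartlett et al., 2020). For a structured target, this asks two things of the training algorithm. It must find the structure, and it must store the noise in directions that hardly affect predictions. Muthukumar et al. (2020) achieved both with an explicit two-step estimator.

Zhou and Ge (2023) showed that gradient descent can do the same implicitly. For $s$-sparse regression in dimension $d$ they introduced the parametrization $v+\lambda(w^{\odot2}-u^{\odot2})$, with $\lambda$ tuned to the noise level. When $\tilde\Omega(s^4)\le n\le\tilde O(\sqrt d)$, it yields an interpolator whose error is optimal up to logarithmic factors. They suggested that similar dynamics might occur in low-rank matrix factorization.

Gradient flow on their model is a mirror flow (Li et al., 2022), so its limit minimizes a fixed convex function among interpolators. Matrix factorization is believed to do more, and to behave like rank minimization (Arora et al., 2019; Razin and Cohen, 2020; Li et al., 2021). We ask whether this holds in a sharp statistical sense. Can unmodified gradient descent learn from the fewest possible samples, and then interpolate the noise at no cost?

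### 1.1 Our Result and Technique

For tall matrices the answer is yes.

**Theorem 1 (Informal).** *Let $X^*\in\mathbb R^{p\times d}$ have fixed rank $r$ and distinct singular values, with $d\ll p\le\mathrm{poly}(d)$. Take $n\approx\delta p$ noisy Gaussian measurements. For every $\delta>r$, gradient descent on $UV^\top$ with width at least $d$ and small random initialization converges to an interpolator $X$ with*
$$\|X-X^*\|_F^2=(1+o(1))\,\sigma^2\frac{rp}{n-rp}.$$
*For $\delta<2r$, every convex regularizer has error bounded away from zero on some such target, however small $\sigma$ is.*

The precise statements are Theorems 3 and 4. The algorithm has no skip connection, penalty, added noise or early stopping. It is not told the rank, and it has no parameter that must match the noise level.

Near $n=rp$ the measurements are far from a restricted isometry, so the gradient cannot be compared with its population version. We use two other facts. First, for tall matrices, signal and sampling noise add in squares, so signal directions always grow strictly faster than the others. Second, all residuals met during one learning step have the same positive inner product with the next least-squares residual. This prevents the unlearned signal directions from losing their lead between steps.

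### 1.2 Related Works

**Implicit regularization in matrix sensing.** Gunasekar et al. (2017) conjectured that small initialization minimizes the nuclear norm. Recovery under restricted isometry was proved by Li et al. (2018), Stöger and Soltanolkotabi (2021) and Soltanolkotabi et al. (2023), with sample size at least quadratic in the rank. With spectral initialization and known rank, Stöger and Zhu (2025) and Li and Huang (2026) need $O(\kappa^2)$ times the degrees of freedom, where $\kappa$ is the condition number. These results allow square matrices and growing rank, but they do not locate the threshold.

**Beyond norm minimization.** Razin and Cohen (2020) and Li et al. (2021) gave examples where gradient flow does not minimize the nuclear norm. We take the picture of learning one rank at a time from Li et al. (2021). The closest analysis is that of Jin et al. (2023), who prove this picture for positive semidefinite targets. They also assume distinct singular values, and they need a very small isometry constant.

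**Noisy measurements.** Ding et al. (2022) obtain nearly optimal error by stopping early. Zhou et al. (2023) give conditions for consistency of the minimum nuclear norm interpolator. Our two stages, signal first and noise second, follow Zhou and Ge (2023).

**Limits of convex regularization.** The nuclear norm threshold was studied by Donoho, Gavish and Montanari (2013) and Amelunxen et al. (2014). Message passing with nonconvex shrinkage can improve on it (Romanov and Gavish, 2018). For sparse signals with large blocks, Donoho, Johnstone and Montanari (2013) and Dey and Donoho (2025) found the same factor of two that appears here. Those algorithms are designed for the task. Barriers for general convex penalties were studied by Celentano and Montanari (2022) and Traonmilin et al. (2021). Like the latter, we reduce to the convex hull of the targets.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $Y$ with singular values $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, let $\mathrm{tail}_i(Y)=(\sum_{l>i}\sigma_l(Y)^2)^{1/2}$. Let $\mathrm{top}_i(Y)$ be the span of its first $i$ left singular vectors. The distance between subspaces is the operator norm of the difference of their projectors.

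**Target and data.** Fix $r\ge1$, numbers $s_1>\dots>s_r>0$, a noise level $\sigma\ge0$ and $\delta>r$. We work in the limit
$$d\to\infty,\qquad d/p\to0,\qquad n/p\to\delta. \tag{1}$$
Constants $c,C>0$ depend only on the fixed quantities. We write $o(1)$ for terms tending to zero in probability, and "w.h.p." for "with probability tending to one".

The target $X^*\in\mathbb R^{p\times d}$ has nonzero singular values $s_1,\dots,s_r$. We observe
$$y=\mathcal A(X^*)+\xi,\qquad \mathcal A(X)_i=\langle M_i,X\rangle/\sqrt n,\qquad \xi\sim N(0,\sigma^2I/n),$$
where the $M_i$ have independent $N(0,1)$ entries. The excess test loss of $X$ is $\|X-X^*\|_F^2$.

**Learner model, loss and algorithm.** For $W=\binom UV$ with $p+d$ rows and any number of columns, put
$$X(W)=UV^\top,\quad z(W)=y-\mathcal A(X(W)),\quad L(W)=\tfrac12\|z(W)\|^2,\quad S(z)=\begin{pmatrix}0&\mathcal A^*z\\(\mathcal A^*z)^\top&0\end{pmatrix}.$$
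The initial point $W_0$ has $m\ge d$ columns and independent $N(0,\alpha^2/m)$ entries. Gradient descent is
$$W_{i+1}=W_i-\eta\nabla L(W_i)=\big(I+\eta S(z(W_i))\big)W_i. \tag{2}$$

**Properties of the data.** By rotation invariance we take $X^*=\sum_{j\le r}s_jf_je_j^\top$, with $f_j$ orthonormal and $e_j$ the standard basis. Set $s_j=0$ and $f_j=0$ for $j>r$. Then $\mathcal A(X)=\sum_jA_jXe_j$, where the $A_j\in\mathbb R^{n\times p}$ have independent $N(0,1/n)$ entries.

For $0\le k\le r$, let $X^k$ be the least-squares fit among matrices supported on the first $k$ columns. Write $x_j^k$ for its columns, $z^k$ for its residual, and $G^k=\mathcal A^*z^k$. Let $W^k$ have the $k$ columns $(x_j^k/\|x_j^k\|^{1/2},\ \|x_j^k\|^{1/2}e_j)$, so that $X(W^k)=X^k$. Define
$$\pi_k=1-\frac k\delta,\qquad \tau_k^2=\sigma^2+\sum_{j>k}s_j^2,\qquad \lambda_{kj}=\pi_k\Big(s_j^2+\frac{\tau_k^2}{\delta-k}\Big)^{1/2}. \tag{3}$$

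**Lemma 2.** *The following hold w.h.p., for every $0\le k\le r$.*

- **(D1)** $\|\mathcal A^*z\|\le C\|z\|$ and $\|\mathcal A(X)\|\le C\|X\|_*$ for all $z,X$.
- **(D2)** $\|\mathcal A(Y)\|\ge c\|Y\|_F$ whenever $Y$ is a multiple of $X^*$ plus a matrix of rank less than $\delta$.
- **(D3)** $\|(\mathcal A^*z)V\|_F\ge c\|z\|\,\mathrm{tail}_{\lfloor\delta\rfloor}(V)$ for all $z,V$.
- **(D4)** Uniformly over orthogonal projectors $P$ of rank $k$ and matrices $X=XP$,
$$\|y-\mathcal A(X)\|^2\ge\pi_k\big(\sigma^2+\|X^*(I-P)\|_F^2\big)-o(1).$$
- **(D5)** Up to $o(1)$, in operator norm for the last identity,
$$\|z^k\|^2=\pi_k\tau_k^2,\qquad \langle x_i^k,x_j^k\rangle=\Big(s_j^2+\frac{\tau_k^2}{\delta-k}\Big)\mathbf 1_{i=j}\quad(i,j\le k),$$
$$\|X^r-X^*\|_F^2=\frac{\sigma^2r}{\delta-r},\qquad (G^k)^\top G^k=\mathrm{diag}(0,\dots,0,\lambda_{k,k+1}^2,\dots,\lambda_{kd}^2).$$
- **(D6)** If $\sigma>0$, then $\mathcal A(G^r\Sigma)=\delta^{-1}\mathrm{tr}(\Sigma)z^r+o(1)$. This is uniform over $\Sigma\succeq0$ supported on the last $d-r$ coordinates with $\mathrm{tr}\,\Sigma\le1$ and $\|\Sigma\|_F\le d^{-1/4}$.

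## 3 Main Result

**Theorem 3 (Main result).** *There are constants $a,c,C>0$ with the following property. Assume (1), $m\ge d$, $\eta\to0$ and $\alpha\le p^{-a}$. Let $X_i=X(W_i)$ and $N=C\log(1/\alpha)/\eta$. Then w.h.p.:*

*(a) If $\sigma>0$ and $\log(1/\alpha)=O(\log d)$, then $X_i$ converges to an interpolator. Uniformly over $i\ge N$,*
$$L(W_i)\le e^{-c\eta(i-N)},\qquad \|X_i-X^*\|_F^2=\frac{\sigma^2r}{\delta-r}+o(1).$$

*(b) If $\sigma=0$, then $\|X_i-X^*\|_F\le\alpha^c$ for some $i\le N$. If $\delta$ is not an integer, this holds for all $i\ge N$.*

The ratio $d/p$ and the step size may tend to zero arbitrarily slowly. So for any fixed tolerance and failure probability, sufficiently small constants suffice for both.

Suppose an oracle reveals the row space of $X^*$. What remains is Gaussian linear regression with $rp$ parameters. Its minimax risk is $\sigma^2rp/(n-rp-1)$ for $n>rp+1$, and is infinite for $n<rp$ (Mourtada, 2022). Hence no estimator, interpolating or not, improves on the threshold or the error of Theorem 3 in the worst case over rank-$r$ targets. Our guarantee holds in probability, for each fixed spectrum.

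Convex regularization cannot match this threshold.

**Theorem 4 (Convex regularizers).** *If $\delta<2r$, there is a constant $\varepsilon_0>0$ with the following property. Assume (1), and let $\mathcal R:\mathbb R^{p\times d}\to\mathbb R\cup\{\infty\}$ be any nonrandom lower semicontinuous convex functions. There are targets $X^*$ with singular values $s_1,\dots,s_r$ for which the following holds w.h.p. For every $\hat X$ with*
$$\|\hat X-X^*\|_F\le\varepsilon_0\quad\text{and}\quad\|\mathcal A(\hat X-X^*)\|\le\varepsilon_0,$$
*there is $X'$ with $\mathcal A(X')=\mathcal A(\hat X)$, $\mathcal R(X')\le\mathcal R(\hat X)$ and $\|X'-X^*\|_F>\varepsilon_0$.*

The regularizer may depend on the dimensions, the noise level and the spectrum. It need not be symmetric or efficiently computable. Since $X'$ and $\hat X$ make the same training predictions, the theorem also covers penalized estimators with any loss and any data-dependent penalty weight.

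**Corollary 5 (Separation).** *Let $r<\delta<2r$ and $0<\sigma<\varepsilon_0$, in the setting of Theorem 3(a). For every such $\mathcal R$ there is a target on which, w.h.p., the set of minimum-$\mathcal R$ interpolators is empty or contains a matrix with squared error above $\varepsilon_0^2$. On the same target, gradient descent has squared error $\sigma^2r/(\delta-r)+o(1)$.*

The constant $\varepsilon_0$ does not depend on $\sigma$, so the ratio of the two errors is unbounded as $\sigma\to0$.

## 4 Intuitions for the Training Dynamics

Every column of $W$ is multiplied by the same matrix in (2). After a rotation of the columns we write $W=[W_A,W_D]$. The *active* columns $W_A$ have norm of order one, and the *dormant* columns $W_D$ are tiny.

**Stages of training.**

- In Stage 1 the trajectory passes near $X^0=0,X^1,\dots,X^r$. We call these points *plateaus*. On plateau $k$, dormant direction $j$ grows at rate $\lambda_{kj}$. The fastest direction becomes active, and the trajectory moves to plateau $k+1$.
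- In Stage 2 the remaining $d-r$ directions have almost the same rate, so they grow together. Their sum has small Frobenius norm and fits the residual. They do the job of the skip connection of Zhou and Ge (2023).

**Why $rp$ samples are enough.** In (3), the sampling noise $\tau_k^2/(\delta-k)$ may be much larger than $s_j^2$. But it is the same for all $j$, so
$$\lambda_{k,k+1}>\dots>\lambda_{kr}>\lambda_{k,r+1}=\dots=\lambda_{kd}.$$
A plateau lasts for a time of order $\log(1/\alpha)$. Any constant gap between rates therefore separates the directions by a power of $\alpha$.

**The main difficulty.** The leading eigenvectors of $S(z)$ can turn by a large angle between plateaus. A dormant signal direction might arrive orthogonal to its new eigenvector and lose its lead. To exclude this, we describe each transition by a flow that changes only the first $k+1$ columns of $X$. Its residual $\bar z$ satisfies
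$$\langle\bar z(t),z^{k+1}\rangle=\|z^{k+1}\|^2\quad\text{for all }t. \tag{4}$$
The measurements of the other columns carry this positive correlation over to the dormant directions.

## 5 Proof Sketch

Let $W(t)$ be the linear interpolation of the iterates, with $W(i\eta)=W_i$. Put $J=\{1,\dots,r,d\}$ if $\sigma>0$, and $J=\{1,\dots,r\}$ if $\sigma=0$.

Let $S_k=S(z^k)$. For $j\in J$ with $j>k$, let $\mathcal E_j^k$ be the span of the top $j-k$ eigenvectors of $S_k$. By (D5), the eigenvalue gap at this position is at least $c$. The Davis–Kahan theorem then gives
$$\mathrm{dist}\Big(\mathcal E_j^k,\ \mathrm{span}\{(G^ke_i/\lambda_{ki},\,e_i):k<i\le j\}\Big)=o(1). \tag{5}$$

### 5.1 Stage 1: Learning the Signal

The induction hypothesis records both the order and the orientation of the dormant directions. Let $\omega_k=\alpha^{c_0/2^k}$, with the constant $c_0$ chosen in Lemma B.1.

**Definition 1.** $W$ is *$\varepsilon$-near plateau $k$* if, after right multiplication by an orthogonal matrix, $W=[W_A,W_D]$ satisfies:

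- **(N1)** $\|W_A-W^k\|_F\le\varepsilon$ and $\|W_D\|_F\le\omega_k$.
- **(N2)** For $j\in J$ with $j>k$, $\mathrm{tail}_{j-k}(W_D)\le\omega_k\sigma_{j-k}(W_D)$ and $\mathrm{dist}(\mathrm{top}_{j-k}(W_D),\mathcal E_j^k)\le\varepsilon$.
- **(N3)** If $\sigma>0$, then $\sigma_{r+1-k}(W_D)\le\alpha^{-\varepsilon}\sigma_{\lceil d/2\rceil-k}(W_D)$.

**Lemma 6 (Stage 1).** *For every $k\le r$ and fixed $\varepsilon>0$, w.h.p. $W(t)$ is $\varepsilon$-near plateau $k$ at some time $t\le C\log(1/\alpha)$.*

A direct comparison over the whole time interval would amplify errors by a power of $1/\alpha$. We therefore treat plateaus and transitions differently. On a plateau, the decreasing loss holds the active columns in place, and eigenvalue gaps control the dormant ones. Transitions take bounded time, and there we compare with the flow that satisfies (4). Appendix B gives the proof.

### 5.2 Stage 2: Memorizing the Noise

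**Lemma 7 (Stage 2).** *In the setting of Theorem 3(a), fix $\varepsilon>0$. W.h.p. there is $t_2\le C\log(1/\alpha)$ such that $W(t)$ converges and, for all $t\ge t_2$,*
$$\|X(W(t))-X^r\|_F\le C\varepsilon,\qquad \|z(W(t))\|\le C\varepsilon e^{-c(t-t_2)}.$$

By (N3), the dormant columns are spread over many directions. By (D6), their predictions are then proportional to $z^r$. The residual shrinks without turning, so it exerts almost no force on the active columns. The stage reduces to a scalar logistic equation. Appendix C gives the proof and treats the noiseless case.

## 6 Conclusion

For tall low-rank targets, plain gradient descent matches least squares with a known row space, at every sample ratio above the information-theoretic threshold. It does so while interpolating the noise, and no convex regularizer reaches this threshold.

The proof needs Gaussian measurements, fixed rank, distinct singular values and a large aspect ratio. We make no claim for square matrices. There, the experiments in Chou et al. (2026) suggest that depth helps.

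## A Preliminary

The auxiliary parameters $\varepsilon,\theta,T$ below are fixed before taking the limit (1). Thus $o(1)$ terms are eventually smaller than any positive function of them. The constants $c,C$ never depend on them.

### A.1 Proof of Lemma 2

Let $\gamma=(d/p)^{1/4}$. For fixed $K$, the $d\times K$ matrices $Q$ with orthonormal columns have a $\gamma$-net in Frobenius norm of size $(C/\gamma)^{Kd}=e^{o(\gamma^2n)}$. So an event with failure probability $Ce^{-c\gamma^2n}$ holds w.h.p. at all net points. Write $Q'$ for a net point nearest to $Q$.

We also use that the singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ except with probability $2e^{-t^2/2}$.

**(D1).** For a unit vector $v$, the map $z\mapsto(\mathcal A^*z)v$ is a $p\times n$ matrix with independent $N(0,1/n)$ entries. Its norm is at most $C$ on the net, hence for all $v$ by linearity. The second bound is the dual of the first.

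**(D2).** Let $K$ be the largest integer below $\delta$, and let $\Pi$ project onto the span of the $f_j$. Then $Y=\Pi Y+UQ^\top$ with $\|U\|_F\le\|Y\|_F$. The matrix $Y'=\Pi Y+UQ'^\top$ lies in a subspace determined by $Q'$, of dimension at most $rd+Kp\le(1-c)n$. So $\|\mathcal A(Y')\|\ge c\|Y'\|_F$. Now use $\|Y-Y'\|_*\le\gamma\|Y\|_F$ and (D1).

**(D3).** Let $K=\lfloor\delta\rfloor+1$. The map $z\mapsto(\mathcal A^*z)Q'$ is Gaussian of size $Kp\times n$, with $Kp\ge(1+c)n$. With (D1), this gives $\|(\mathcal A^*z)Q\|_F\ge c\|z\|$ for all $z,Q$. Hence all but $K-1$ of the $d$ singular values of $\mathcal A^*z$ are at least $c\|z\|$. Projecting the exceptional directions out of $V$ proves the claim.

**(D4).** Fix $P=Q'Q'^\top$. The vector $\mathcal A(X^*(I-P))+\xi$ is isotropic Gaussian and independent of the restriction of $\mathcal A$ to $\{X=XP\}$. The minimum of the left side is therefore
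$$\big(\sigma^2+\|X^*(I-P)\|_F^2\big)\chi^2_{n-kp}/n.$$
This gives the claim on the net, with error $O(\gamma)$. By (D2), only $X=UQ^\top$ with $\|U\|_F\le C$ matter. For these, replacing $Q$ by $Q'$ changes both sides by $O(\gamma)$.

**A conditional estimate.** Put $A_j^\circ=A_j(I-f_jf_j^\top)$. Let $\mathcal F_k$ be generated by $\xi$, $A_1,\dots,A_k$ and all $A_jf_j$. It determines $y$, and the matrices $A_j^\circ$ with $j>k$ are independent of it.

Let $\Xi_k(a)$ have columns $A_j^{\circ\top}a$ for $j>k$. For $\mathcal F_k$-measurable unit vectors $a,b\in\mathbb R^n$ and $x\in\mathbb R^p$,
$$\big\|\Xi_k(a)^\top\Xi_k(b)-\delta^{-1}\langle a,b\rangle I\big\|=o(1),\qquad \|\Xi_k(a)^\top x\|=o(1). \tag{6}$$
Indeed, given $\mathcal F_k$, the matrix $\Xi_k(a)$ is within $o(1)$ of a $p\times(d-k)$ matrix with independent $N(0,1/n)$ entries. As $d/p\to0$, this proves the second claim and the case $a=b$ of the first. Polarization gives the rest.

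**(D5).** The fit $X^k$ is Gaussian least squares with $kp$ parameters and independent noise of variance $\tau_k^2$. So $\|z^k\|^2$ has the law of $\tau_k^2\chi^2_{n-kp}/n$. The estimation error has a uniformly random direction in $\mathbb R^{kp}$, and its squared norm has the law of $\tau_k^2\chi^2_{kp}/\chi^2_{n-kp+1}$. This gives the first three identities.

The first $k$ columns of $G^k$ vanish. For $j>k$,
$$G^ke_j=A_j^{\circ\top}z^k+\langle A_jf_j,z^k\rangle f_j,\qquad \langle A_jf_j,z^k\rangle=\pi_ks_j+o(1).$$
By (6), their Gram matrix is asymptotically diagonal with entries $\pi_k\tau_k^2/\delta+\pi_k^2s_j^2=\lambda_{kj}^2$.

**(D6).** By (D5),
$$\langle z^r,\mathcal A(G^r\Sigma)\rangle=\mathrm{tr}\big((G^r)^\top G^r\Sigma\big)=\delta^{-1}\|z^r\|^2\,\mathrm{tr}\,\Sigma+o(1).$$
Given $\mathcal F_r$ and $G^r$, the components of the $A_j$, $j>r$, orthogonal to $z^r$ are still Gaussian. Chevet's inequality (Vershynin, 2018, Section 8.7) bounds the expected supremum of the orthogonal component of $\mathcal A(G^r\Sigma)$ by
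$$\sup_\Sigma\|G^r\Sigma\|_F+n^{-1/2}\,\mathbb E\sup_\Sigma\langle\Gamma,G^r\Sigma\rangle\le Cd^{-1/4}+C\sqrt{d/n}.$$
Here $\Gamma$ is standard Gaussian, and we used $\langle\Gamma,G^r\Sigma\rangle\le\|(G^r)^\top\Gamma\|$. Markov's inequality finishes the proof. ∎

### A.2 Basic properties of the trajectory

The matrices $W^k$ and the comparison paths constructed below have Frobenius norm at most a constant $R_0$. By (D1), the maps $z$, $\nabla L$ and $\nabla^2L$ are bounded and $C$-Lipschitz on $\{\|W\|_F\le R_0+2\}$, for every width.

Put $\mathrm{imb}(W)=U^\top U-V^\top V$. As long as $\|W(t)\|_F\le R_0+1$, we have:

- **(G1)** $\dot W=H(t)W$, with $H$ symmetric and $\|H-S(z(W))\|\le C\eta\|z(W)\|$.
- **(G2)** $\dot L\le-\frac12\|\nabla L\|_F^2$ and $\|\dot W\|_F\le2\|\nabla L\|_F$.
- **(G3)** $\|\mathrm{imb}(W)\|_*=o(1)$.

To see this, write $t=i\eta+u$ with $0\le u<\eta$, and $S=S(z(W_i))$. Then $H=S(I+uS)^{-1}$. Within one step, $z$ and $\nabla L$ change by a relative amount $O(\eta)$. This gives (G1) and (G2).

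The change of $\mathrm{imb}$ within a step has no term linear in $u$, so its nuclear norm is at most $u^2\|\nabla L(W_i)\|_F^2$. By (G2), these changes sum to $O(\eta)$. Since $\|W_0\|_F=o(1)$, (G3) follows.

Each step below shows that $\|W\|_F$ stays strictly below $R_0+1$. By continuity, (G1)–(G3) remain valid throughout. By (G1), the rank of $W$ is constant, and it is at least $d$.

Finally, (D4), (D5) and the Eckart–Young theorem give
$$L(W)\ge L(W^k)-o(1)\quad\text{for all }W\text{ with }k\text{ columns}. \tag{7}$$
For $\|\Delta\|_F=1$,
$$L(W^k+u\Delta)+L(W^k-u\Delta)-2L(W^k)=u^2\nabla^2L(W^k)[\Delta,\Delta]+O(u^4).$$
Letting $u\to0$ slowly, we obtain
$$\nabla^2L(W^k)\succeq-o(1). \tag{8}$$

### A.3 Linear flows with an eigenvalue gap

The following is a standard invariant cone argument.

**Lemma A.1.** *Let $K$ be symmetric with $\|K\|\le C$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots$, where $\mu_i-\mu_{i+1}\ge c$. Let $\mathcal E$ be its top $i$-dimensional eigenspace, and let $\vartheta$ be small. Suppose $H(t)$ and $H'(t)$ are within $\vartheta$ of $K$. Let $E(t)$ and $E'(t)$ be subspaces transported by $\dot x=Hx$ and $\dot x=H'x$, both starting within $\vartheta$ of $\mathcal E$.*

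*(a) For all $t\ge0$, $\mathrm{dist}(E(t),\mathcal E)\le C\vartheta$ and*
$$\mathrm{dist}(E(t),E'(t))\le C\big(\mathrm{dist}(E(0),E'(0))+\sup\|H-H'\|\big).$$

*(b) Let $\dot Y=HY$ and $E(0)=\mathrm{top}_i(Y(0))$, and let $\Pi_t$ project onto $E(t)$. Then, for $l\le i$,*
$$\sigma_l(Y(t))\ge e^{(\mu_i-C\vartheta)t}\sigma_l(Y(0)),\qquad \|(I-\Pi_t)Y(t)\|\le e^{(\mu_{i+1}+C\vartheta)t}\|(I-\Pi_0)Y(0)\|.$$
*The second bound also holds in Frobenius norm.*

*Proof.* Write $E(t)$ as the graph of $Z:\mathcal E\to\mathcal E^\perp$, and put $\Delta=H-K$. In block notation,
$$\dot Z=K_{22}Z-ZK_{11}+\Delta_{21}+\Delta_{22}Z-Z\Delta_{11}-Z\Delta_{12}Z.$$
The first two terms contract the operator norm at rate $c$. While $\|Z\|,\|Z'\|\le1$, we therefore have
$$\tfrac d{dt}\|Z\|\le-c\|Z\|+4\vartheta,\qquad \tfrac d{dt}\|Z-Z'\|\le-(c-4\vartheta)\|Z-Z'\|+4\|H-H'\|.$$
This proves (a).

By (a), the Rayleigh quotient of $H$ is at least $\mu_i-C\vartheta$ on $E(t)$, and at most $\mu_{i+1}+C\vartheta$ on $E(t)^\perp$. For any solution $x$, its component $x^\perp=(I-\Pi_t)x$ satisfies $\frac d{dt}\|x^\perp\|^2=2\langle x^\perp,Hx^\perp\rangle$. This proves (b). ∎

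We use (b) through the ratio
$$\varrho(t)=\|(I-\Pi_t)Y(t)\|_F\,/\,\sigma_i(Y(t)). \tag{9}$$
It bounds both $\mathrm{tail}_i(Y)/\sigma_i(Y)$ and $\mathrm{dist}(\mathrm{top}_i(Y),E(t))$. Under the lemma, $\varrho(t)\le\varrho(0)$. On a further interval of length $T$ where we only know $\|H\|\le C$, the ratio and each singular value change by a factor of at most $e^{CT}$.

## B Proof for Stage 1

### B.1 Alignment from random initialization

**Lemma B.1.** *Lemma 6 holds for $k=0$.*

*Proof.* Let $\mu_j$ be the eigenvalues of $S_0$, and let $\Pi_j$ project onto its top $j$ eigenvectors. Note that $\mu_{d+1}=0$. Since $W_0$ is independent of $S_0$, standard singular value bounds for a $d\times m$ Gaussian matrix give, w.h.p.,
$$\|W_0\|_F\le2\alpha\sqrt p,\quad \|\Pi_dW_0\|\le3\alpha,\quad \sigma_{\lceil d/2\rceil}(\Pi_dW_0)\ge\alpha/4,\quad \sigma_d(\Pi_dW_0)\ge\alpha p^{-2}.$$

Let $i_0=\lfloor c_1\log(1/\alpha)/\eta\rfloor$, where $c_1$ is a small constant, and take $a$ large. Induction gives $\|W_i\|_F\le\alpha^{0.8}$ and $\|S(z(W_i))-S_0\|\le C\alpha^{1.6}$ for $i\le i_0$. Hence
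$$\|W_{i_0}-(I+\eta S_0)^{i_0}W_0\|_F\le\alpha^2.$$

Put $\rho_j=(1+\eta\mu_j)^{i_0}$. The eigenvalue gaps give a constant $c_0\in(0,1/2)$, independent of $a$, with $\rho_{j+1}/\rho_j\le\alpha^{2c_0}$ for $j\in J$. Therefore, for large $a$,
$$\frac{\|(I-\Pi_j)W_{i_0}\|_F}{\sigma_j(W_{i_0})}\le Cp^{5/2}\alpha^{2c_0}\le\alpha^{c_0}.$$
This proves (N1) and (N2), with $W_A$ empty.

If $\sigma>0$, then $\sigma_{r+1}(W_{i_0})\le3\alpha\rho_{r+1}+3\alpha\sqrt p\le4\alpha\rho_{r+1}$. Also $\sigma_{\lceil d/2\rceil}(W_{i_0})\ge\alpha\rho_d/5$. Since $\mu_{r+1}-\mu_d=o(1)$, we have $\rho_{r+1}/\rho_d=\alpha^{-o(1)}$. This proves (N3). ∎

### B.2 Waiting on a plateau

In this subsection and the next, either $k<r$, or $k=r$ and $\sigma>0$.

**Lemma B.2.** *Let $\theta>0$ be small. Suppose $W(t_0)$ is $\theta^2$-near plateau $k$, with $t_0\le C\log(1/\alpha)$, and keep the splitting $[W_A,W_D]$ fixed. Let $t_1$ be the first later time with $\|W_D\|_F=\theta$. Then $t_1\le C\log(1/\alpha)$, and $\|H-S_k\|\le C\sqrt\theta$ on $[t_0,t_1]$. At time $t_1$, after a rotation of the active columns:*

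1. *$\|W_A-W^k\|_F\le C\sqrt\theta$.*
2. *$\|W_D-\theta D\|_F\le C\theta^{3/2}$ for some $D$ with $\|D\|_F=1$ and $\|D\|\le2\|W_D\|/\theta$. The columns of $D$ lie in $\mathcal E_j^k$, where $j$ is the smallest element of $J$ above $k$.*
3. *(N3) holds with $\varepsilon=C\sqrt\theta$.*

*Proof.* **Active columns.** The loss decreases and $\|W_D\|_F\le\theta$, so on $[t_0,t_1]$,
$$\|z(W_A)\|^2\le\|z^k\|^2+C\theta^2.$$
Assume $k\ge1$, since otherwise there are no active columns. Put $X_A=X(W_A)$. Let $P$ be a rank-$k$ projector with $X_A=X_AP$, and let $P_k$ project onto the first $k$ coordinates. We have
$$\|X^*(I-P)\|_F^2-\sum_{j>k}s_j^2\ge\tfrac12(s_k^2-s_{k+1}^2)\|P-P_k\|_F^2.$$
By (D4), $\|P-P_k\|_F\le C\theta$, and so $\|X_A-X_AP_k\|_*\le C\theta$. Orthogonality of the least-squares residual gives
$$\|\mathcal A(X_AP_k-X^k)\|^2=\|y-\mathcal A(X_AP_k)\|^2-\|z^k\|^2\le C\theta.$$
By (D2), $\|X_A-X^k\|_F\le C\sqrt\theta$.

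For $W,W'$ of equal width, expanding the squares shows
$$\|WW^\top-W'W'^\top\|_F^2\le4\|X(W)-X(W')\|_F^2+\|\mathrm{imb}(W)\|_F^2+\|\mathrm{imb}(W')\|_F^2. \tag{10}$$
The two sides differ by $2\|U^\top U'-V^\top V'\|_F^2$. For width $k$, Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O^\top O=I}\|WO-W'\|_F^2\le\frac{\|WW^\top-W'W'^\top\|_F^2}{2(\sqrt2-1)\sigma_k(W')^2}.$$
By (D5), $\sigma_k(W^k)\ge c$ and $\mathrm{imb}(W^k)=o(1)$. With (G3), this gives claim 1 at every time in $[t_0,t_1]$. The bound on $H-S_k$ follows.

**Dormant columns.** Apply Lemma A.1 to $W_D$ with $\vartheta=C\sqrt\theta$ and $i=j-k$, where $j$ is as in claim 2. It shows that $\|W_D(t)\|\ge e^{c(t-t_0)}\|W_D(t_0)\|$. Moreover,
$$\|W_D(t_0)\|\ge\sigma_{k+1}(W(t_0))\ge e^{-Ct_0}\alpha p^{-2}\ge\alpha^C.$$
This bounds $t_1$.

Let $\Pi$ project onto $\mathcal E_j^k$. By part (a) and (9), $\|(I-\Pi)W_D(t_1)\|_F\le C\theta^{3/2}$. Claim 2 follows with $D=\Pi W_D/\|\Pi W_D\|_F$.

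For claim 3, use part (b) with $i=r-k$ and with $i=d-k$. The left side of (N3) grows at rate at most $\lambda_{k,r+1}+C\sqrt\theta$. When $k=r$, this is just the bound on $\|H\|$. The right side grows at rate at least $\lambda_{kd}-C\sqrt\theta$. Since $\lambda_{k,r+1}=\lambda_{kd}$, their ratio gains a factor of at most $e^{C\sqrt\theta\,t_1}\le\alpha^{-C\sqrt\theta}$. ∎

### B.3 Leaving a plateau

Fix a small constant $\theta_*$, and let $\theta\ll\theta_*$. An *escape path* from plateau $k$ is a path $\bar W=[\bar W_A,\bar W_D]$ with $\|\bar W\|_F\le R_0$ and the following properties.

- **(P1)** $\|\dot{\bar W}+\nabla L(\bar W)\|_F=o(1)$ on bounded time intervals.
- **(P2)** On some interval $[0,t_*]$, the norm $h=\|\bar W_D\|_F$ increases from $\theta$ to $\theta_*$, and
$$|\dot h/h-\lambda_{k,k+1}|\le Ch,\qquad \|\bar W_A-W^k\|_F\le Ch.$$

The constants in (P2) will not depend on $\theta_*$. We choose $\theta_*$ so small that $\dot h/h\ge c$ and Lemma A.1 applies with $\vartheta=C\theta_*$. Then $t_*\le C\log(1/\theta)$ and $h(t)\le\theta_*e^{-c(t_*-t)}$.

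**Lemma B.3.** *Shift time so that*
$$\|W_A(0)-\bar W_A(0)\|_F+\theta^{-1}\|W_D(0)-\bar W_D(0)\|_F\le C\sqrt\theta.$$
*For fixed $T\ge0$ and sufficiently small $\theta$, we have $\|W-\bar W\|_F\le Ce^{CT}\theta^{1/3}$ on $[0,t_*+T]$.*

*Proof.* On $[0,t_*]$, put $\epsilon_1=\|W_A-\bar W_A\|_F$ and $\epsilon_2=\|W_D-\bar W_D\|_F/h$. We work while both are at most one. Both paths satisfy
$$\dot W_A=-\nabla L(W_A)-S\big(\mathcal A(X(W_D))\big)W_A+o(1),\qquad \dot W_D=S(z(W))W_D+o(1).$$
By (8), the Hessian of $L$ between $W_A$ and $\bar W_A$ is at least $-C(h+\epsilon_1)$. Also,
$$\|X(W_D)-X(\bar W_D)\|_*\le Ch^2\epsilon_2,\qquad \|S(z(W))\|\le\lambda_{k,k+1}+C(h+\epsilon_1).$$
In the derivative of $\epsilon_2$, the rate $\lambda_{k,k+1}$ cancels against $\dot h/h$. So for some constant $C_1\ge1$,
$$\dot\epsilon_1\le C(h+\epsilon_1)\epsilon_1+Ch^2\epsilon_2+o(1),\qquad \dot\epsilon_2\le C_1h\epsilon_2+C_1\epsilon_1+o(1).$$

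Let $f(t)=1+t_*-t$ and $\Psi=\epsilon_2+C_1f\epsilon_1$. Then
$$\dot\Psi\le C(fh+\epsilon_1)\Psi+o(1).$$
We have $\int_0^{t_*}fh\le C$. While $\Psi\le\theta^{1/3}$, we also have $\int\epsilon_1\le1$. Grönwall's inequality gives $\Psi\le C\sqrt\theta\log(1/\theta)<\theta^{1/3}$, so this bound holds on all of $[0,t_*]$. On $[t_*,t_*+T]$, use the Lipschitz bound on $\nabla L$. ∎

### B.4 The path to the next plateau

Let $k<r$ and $q=k+1$. Write $\hat g_j^k=G^ke_j/\|G^ke_j\|$ for $j>k$, and $\hat g_0^k=z^k/\|z^k\|$. For $0\le j\le r$, let vectors $u_j$ and scalars $v_j$ solve
$$\dot u_j=v_jg_j,\qquad \dot v_j=\langle g_j,u_j\rangle,\qquad \bar z=y-\sum_{j=1}^qv_jA_ju_j, \tag{11}$$
where $g_j=A_j^\top\bar z$ for $j\ge1$ and $g_0=\delta^{-1/2}\bar z$. The initial values are as follows.

- For $1\le j\le k$, the vector $(u_j,v_je_j)$ is column $j$ of $W^k$.
- For $j=q$, $(u_q,v_q)=(\hat g_q^k,1)\,\theta/\sqrt2$.
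- For $j=0$ and $q<j\le r$, $(u_j,v_j)=(\hat g_j^k,1)$.

The pairs $1,\dots,q$ follow the gradient flow of $\frac12\|\bar z\|^2$. The other pairs do not affect $\bar z$. They track the dormant directions.

The flow preserves $\|u_j\|=v_j>0$. For $j>r$, put $u_j=\sqrt\delta A_j^\top u_0$ and $v_j=v_0$. Let $B$ have columns $b_j=(u_j,v_je_j)$ for $1\le j\le d$. Since $\|\bar z\|$ decreases, (D2) bounds $b_1,\dots,b_q$ by a constant.

**Lemma B.4.** *For fixed $T$ and small fixed $\theta$, the following hold w.h.p.*

1. *On bounded intervals, $\|\dot B-S(\bar z)B\|=o(1)$ and $\|B^\top B-2\,\mathrm{diag}(v_j^2)\|=o(1)$.*
2. *For any unit vector $\psi$, the path $[b_1,\dots,b_k,\ b_q\psi^\top]$ is an escape path from plateau $k$.*
3. *At time $t_*+T$, $\|[b_1,\dots,b_q]-W^q\|_F\le Ce^{-cT}$.*
4. *At that time, $\mathrm{dist}(\mathrm{span}(b_{q+1},\dots,b_j),\mathcal E_j^q)\le Ce^{-cT}$ for $j\in J$ with $j>q$.*

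*Proof.* **Claim 1.** The first $p$ rows of $\dot B-S(\bar z)B$ vanish. The other rows are $\mathrm{diag}(\dot v_j)-(\mathcal A^*\bar z)^\top[u_1,\dots,u_d]$, whose first $r$ diagonal entries vanish.

For $1\le j\le r$, replace $A_j$ by $A_jO_j$, where the $O_j$ are independent uniform orthogonal matrices fixing $f_j$. This preserves the law of the data. It leaves $y$, $\bar z$ and the $v_j$ unchanged, and it multiplies $u_j$ and $g_j$ by $O_j^\top$. Since the $f_j$ are orthogonal, at each fixed time
$$\langle g_i,u_j\rangle=o(1),\qquad \langle u_i,u_j\rangle=o(1)\qquad(1\le i\ne j\le r).$$

The entire solution of (11) is $\mathcal F_r$-measurable. By (6), the blocks of both matrices that pair an index above $r$ with one at most $r$ are $o(1)$. For two indices above $r$, (6) gives
$$\sqrt\delta\,\Xi_r(\bar z)^\top\Xi_r(u_0)=\dot v_0I+o(1),\qquad \delta\,\Xi_r(u_0)^\top\Xi_r(u_0)=v_0^2I+o(1).$$
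On a bounded interval, all these quantities have Lipschitz constants independent of the dimensions. A finite grid of times makes the estimates uniform.

**An alignment inequality.** The unit vector $\zeta_j=u_j/v_j$ solves $\dot\zeta_j=g_j-\langle g_j,\zeta_j\rangle\zeta_j$. Let $g\ne0$ be a fixed vector with direction $\hat g$, and put $\epsilon=\|\zeta_j-\hat g\|$. Differentiating $\epsilon^2/2=1-\langle\zeta_j,\hat g\rangle$ gives
$$\dot\epsilon\le-\tfrac12\|g\|\big(1+\langle\zeta_j,\hat g\rangle\big)\epsilon+\|g_j-g\|. \tag{12}$$

**Claim 2.** Property (P1) follows from claim 1. Let $h=\|b_q\|$, and work while $h$ is increasing and at most $\theta_*$.

We have $\|\bar z\|\le\|\bar z(0)\|\le\|z^k\|+C\theta^2$. Write $\bar z+v_qA_qu_q=z^k+w$. The vector $w$ lies in the range of $[A_1,\dots,A_k]$, so $w\perp z^k$. Hence $\|w\|\le Ch$ and $\|\bar z-z^k\|\le Ch$.

By (D2), $\|v_ju_j-x_j^k\|\le Ch$ for $j\le k$. Since $\|u_j\|=v_j$ and $\|x_j^k\|\ge c$, this gives $\|[b_1,\dots,b_k]-W^k\|_F\le Ch$.

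Inequality (12) with $g=G^ke_q$ gives $\|\zeta_q-\hat g_q^k\|\le Ch$. Thus
$$\dot h/h=\langle g_q,\zeta_q\rangle=\lambda_{kq}+O(h)\ge c.$$
So $h$ keeps increasing until it reaches $\theta_*$. This proves (P2).

**Claim 3.** On $[0,t_*]$,
$$\tfrac d{dt}\|\bar z\|^2\le-2v_q^2\|g_q\|^2\le-c\,\tfrac d{dt}h^2.$$
For $\theta\ll\theta_*$, it follows that $\|\bar z(t)\|^2\le\|z^k\|^2-c$ for all $t\ge t_*$.

Deleting any one of $b_1,\dots,b_q$ leaves $k$ columns. By (7), the deletion must increase the loss by at least $c$. Hence $v_j\ge c$ for $1\le j\le q$ and $t\ge t_*$.

The vector $\bar z-z^q$ lies in the range of $[A_1,\dots,A_q]$, which is orthogonal to $z^q$. By (D2),
$$\tfrac d{dt}\|\bar z-z^q\|^2\le-2\sum_{j=1}^qv_j^2\|A_j^\top(\bar z-z^q)\|^2\le-c\|\bar z-z^q\|^2.$$
Thus $\|\bar z-z^q\|\le Ce^{-c(t-t_*)}$. Claim 3 follows from (D2), as in claim 2.

**Claim 4.** Let $q<j\le r$, or let $j=0$ and $\sigma>0$. In either case $\|z^q\|\ge c$. The orthogonality just noted proves (4), and also $\langle z^k,z^q\rangle=\|z^q\|^2$.

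Let $\nu_j$ be the unit vector along $A_j^{\circ\top}z^q$ if $j\ge1$, and let $\nu_0=\hat g_0^q$. The vectors $\bar z(t),z^k,z^q$ are $\mathcal F_q$-measurable. So (4), (6) and a finite grid of times give, on $[0,t_*+T]$,
$$\langle\nu_j,g_j(t)\rangle\ge c,\qquad \langle\nu_j,u_j(0)\rangle\ge c,\qquad \langle\nu_j,\hat g_j^q\rangle\ge c.$$
Since $\dot u_j=v_jg_j$, the first two bounds imply $\langle\nu_j,\zeta_j\rangle>0$. With the third, we get $\|\zeta_j+\hat g_j^q\|\ge c$, and hence $1+\langle\zeta_j,\hat g_j^q\rangle\ge c$.

Now apply (12) with $g=\lim_{t\to\infty}g_j(t)$. For $t\ge t_*$ it reads $\dot\epsilon\le-c\epsilon+Ce^{-c(t-t_*)}$. Therefore $\|\zeta_j-\hat g_j^q\|\le Ce^{-cT}$ at time $t_*+T$.

For the columns above $r$, use the case $j=0$, (D1) and $\lambda_{qd}=\|z^q\|/\sqrt\delta+o(1)$. Claim 4 now follows from (5). ∎

### B.5 Proof of Lemma 6

We use induction on $k$, starting from Lemma B.1. Let $k<r$, $q=k+1$ and $\varepsilon>0$. First choose $T$ large, and then $\theta$ small, so that
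$$\varepsilon'=e^{-cT}+e^{CT}\theta^{1/3}$$
is a sufficiently small multiple of $\varepsilon$.

By induction, $W(t_0)$ is $\theta^2$-near plateau $k$ at some time $t_0$. Let $t_1$ and $D$ be given by Lemma B.2. The space $\mathcal E_q^k$ is a line, so (5) gives $\theta D=b_q(0)\psi^\top+o(1)$ for a unit vector $\psi$. Start the path of Lemma B.4 at time $t_1$, and put $t_2=t_1+t_*+T$. Lemma B.3 gives, at time $t_2$,
$$\big\|W-[b_1,\dots,b_k,b_q\psi^\top]\big\|_F\le C\varepsilon'. \tag{13}$$

Fix $j\in J$ with $j\ge q$. Let $E_j$ be the transport of $\mathrm{top}_{j-k}(W_D(t_0))$ by $H$. At time $t_1$ it is within $C\sqrt\theta$ of $\mathcal E_j^k$. Let $\bar E_j$ be the transport of $\mathcal E_j^k$ by $S(\bar z)$, starting at $t_1$.

Until $t_1+t_*$, the two generators are within $C\theta_*$ of $S_k$ and within $C\theta^{1/3}$ of each other. Apply Lemma A.1(a) up to that time, and Grönwall's inequality for the remaining time $T$. This gives $\mathrm{dist}(E_j,\bar E_j)\le C\varepsilon'$ at $t_2$.

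By (5) and Lemma B.4(1), $\bar E_j$ is within $o(1)$ of $\mathrm{span}(b_q,\dots,b_j)$. The ratio (9) for $E_j$ is at most $e^{CT}\omega_k$. So at time $t_2$,
$$\mathrm{tail}_{j-k}(W_D)\le e^{CT}\omega_k\,\sigma_{j-k}(W_D),\qquad \mathrm{dist}\big(\mathrm{top}_{j-k}(W_D),\mathrm{span}(b_q,\dots,b_j)\big)\le C\varepsilon'. \tag{14}$$

Rotate $W_D$ to its right singular basis, and move its first column into $W_A$. We check Definition 1 for plateau $q$.

- **(N1).** By (13), the new active column is within $C\varepsilon'$ of $b_q$, after a choice of sign. Lemma B.4(3) then bounds $W_A-W^q$. By (14) with $j=q$, the remaining columns have Frobenius norm at most $Ce^{CT}\omega_k\le\omega_q$.
- **(N2).** The singular values shift by one position, so (14) gives the tail bounds. The new singular subspaces are the old ones with the top direction removed. By Lemma B.4(1), $b_q$ is asymptotically orthogonal to the span of the later columns of $B$. Lemma B.4(4) now gives the distance bounds.
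- **(N3).** This follows from Lemma B.2(3), since singular values change by bounded factors on $[t_1,t_2]$.

Finally, $t_2\le C\log(1/\alpha)$. ∎

## C Proof for Stage 2

### C.1 Proof of Lemma 7

By Lemma 6, we may apply Lemma B.2 with $k=r$. Its third claim gives
$$\|W_D(t_1)\|\le\alpha^{-C\sqrt\theta}\,\theta\big/\sqrt{d/2-r}.$$
Since $\log(1/\alpha)=O(\log d)$, we have $\|D\|\le d^{-1/4}$ for small $\theta$.

**An explicit escape path.** Put $\lambda=\lambda_{rd}$ and $D=\binom{U_D}{V_D}$. The columns of $D$ lie in the positive eigenspace of $S_r$, where all eigenvalues are $\lambda+o(1)$. Hence, with errors in Frobenius norm,
$$S_rD=\lambda D+o(1),\qquad U_D=G^rV_D/\lambda+o(1),\qquad \|V_D\|_F^2=\tfrac12.$$
The first $r$ rows of $V_D$ vanish. So (D6) with $\Sigma=V_DV_D^\top$ gives
$$\mathcal A(X(D))=\beta z^r+o(1),\qquad \beta=1/(2\lambda\delta).$$
Also $S_rW^r=o(1)$, by (6) and because the first $r$ columns of $G^r$ vanish.

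Define
$$\bar W=[W^r,\ hD],\qquad \dot h=\lambda(1-\beta h^2)h,\qquad h(0)=\theta.$$
Then $z(\bar W)=(1-\beta h^2)z^r+o(1)$, and the identities above give (P1). Property (P2) is immediate. After $t_*$, the function $h$ tends to $\beta^{-1/2}$ at a rate independent of $\theta$.

Choose $T$ large and then $\theta$ small. By Lemma B.3, at $t_2=t_1+t_*+T$ we have $\|W-\bar W\|_F\le\varepsilon$ and $\|z(W)\|\le C\varepsilon$. Since $\|D\|=o(1)$, we also have $\|X(D)\|_F=o(1)$ and $\mathrm{tail}_{\lfloor\delta\rfloor}(V_D)\ge1/2$. We may assume $\varepsilon$ is small. Then, at $t_2$,
$$\|X(W)-X^r\|_F\le C\varepsilon,\qquad \mathrm{tail}_{\lfloor\delta\rfloor}(V)\ge c.$$

**Convergence.** The tail is 1-Lipschitz in Frobenius norm. By (D3), $\|\nabla L\|_F\ge c\|z\|$ on a ball of constant radius around $W(t_2)$. In this ball, (G2) gives
$$\tfrac d{dt}\|z\|\le-c\|z\|,\qquad \tfrac d{dt}\|z\|\le-c\|\dot W\|_F.$$
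The remaining trajectory therefore has length at most $C\varepsilon$ and never leaves the ball. It converges, and its residual decays exponentially. ∎

### C.2 The noiseless case

**Lemma C.1.** *Let $\sigma=0$ and $\omega=\omega_r$. W.h.p. there is $t_2\le C\log(1/\alpha)$ at which $\|z\|\le\omega$ and $\|X(W)-X^*\|_F\le C\omega$. If $\delta\notin\mathbb Z$, then $\|X(W)-X^*\|_F\le C\sqrt\omega$ for all $t\ge t_2$.*

*Proof.* **A local gradient bound.** Here $X^r=X^*$. Let $W_A$ have $r$ columns and lie within a small constant distance of $W^r$. Put $X_A=X(W_A)$ and $z_A=z(W_A)$.

The top $r\times r$ block $Q$ of $V_A$ and the matrix $U_A$ both have singular values at least $c$. Let $E=[e_1,\dots,e_r]$, $V'=EQ$ and $U'=X^*EQ^{-\top}$. Then $X(W')=X^*$, and
$$U_A-U'=(X_A-X^*)EQ^{-\top},\qquad U_A(V_A-V')^\top=(X_A-X^*)(I-EE^\top).$$
By (D2), $\Delta=W'-W_A$ satisfies $\|\Delta\|_F\le C\|z_A\|$. Moreover,
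$$\langle-\nabla L(W_A),\Delta\rangle=\langle z_A,\ z_A-\mathcal A(X(\Delta))\rangle\ge\tfrac12\|z_A\|^2.$$
Thus $\|\nabla L(W_A)\|_F\ge c\|z_A\|$.

**Reaching the target.** Start from the state given by Lemma 6 with $k=r$ and a small constant $\varepsilon$. Work while $W_A$ stays in the above neighborhood, $\|W_D\|_F\le2\omega$ and $\|z\|\ge\omega$. Since $\|z-z_A\|\le C\omega^2$, we have $\|\nabla L(W)\|_F\ge c\|z\|$.

So $\|z\|$ decays exponentially and $\int\|z\|\,dt\le C\varepsilon$. By (G1), $W_A$ moves by at most $C\varepsilon$, and $\|W_D\|_F$ grows by a factor of at most $e^{C\varepsilon}<2$. Hence $\|z\|$ reaches $\omega$ within time $C\log(1/\omega)$. At that time $t_2$, (D2) gives $\|X(W)-X^*\|_F\le C\omega$.

**Staying near the target.** Let $\delta\notin\mathbb Z$, $K=\lfloor\delta\rfloor$ and $\phi=\mathrm{tail}_K(V)$. Then $r\le K<\delta$ and $\phi(t_2)\le2\omega$. While $z\ne0$, (D3) and (G2) give
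$$\tfrac d{dt}\|z\|\le-c\,\phi\,\|\nabla L\|_F\le-c\,\phi\,|\dot\phi|.$$
If $z=0$, the trajectory stops. So $\phi^2+C\|z\|$ is nonincreasing, and $\phi\le C\sqrt\omega$.

Thus $X(W)$ is within $C\sqrt\omega$ in nuclear norm of a matrix of rank at most $K$. By (D1) and (D2), $\|X(W)-X^*\|_F\le C\sqrt\omega$.

It remains to check that $W$ stays bounded. Apply (10) with $W'=[W^r,0]$. Together with $\phi=o(1)$, it gives $\|V\|_F^2=\sum_js_j+o(1)$. By (G3), $\|W\|_F=\|W^r\|_F+o(1)<R_0+1$. ∎

## D Proof of Theorem 3

For part (a), apply Lemma 7 with arbitrarily small $\varepsilon$. The constant in its time bound does not depend on $\varepsilon$. Hence the iterates converge, the loss decays as stated, and $\sup_{i\ge N}\|X_i-X^r\|_F=o(1)$. The error formula now follows from (D5).

Part (b) follows from Lemma C.1, since $\omega_r$ is a fixed power of $\alpha$. The last iterate before $t_2$ is within $C\eta\omega_r$ of $W(t_2)$. ∎

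## E Proof of Theorem 4

Since $\delta<2r$, we can fix an integer $\ell$ with
$$c_2:=2r/\sqrt\delta-\sqrt{2r+r/\ell}>0.$$
We will choose a small constant $t$, and then a much smaller $\varepsilon=\varepsilon_0$. No constant in this section depends on $\sigma$.

**Choice of the target.** Let $\Omega$ be the set of matrices with nonzero singular values $s_1,\dots,s_r$. Take an $\varepsilon$-net $\mathcal N\subset\Omega$ in Frobenius norm with $\log|\mathcal N|\le Cp\log(1/\varepsilon)$. For $X\in\mathcal N$, let $\varphi(X)$ minimize $\mathcal R$ on the closed $\varepsilon$-ball around $X$.

Choose $X^*\in\mathcal N$ to maximize $\mathcal R(\varphi(X))$, and let $\mathcal K$ be the convex hull of $\varphi(\mathcal N)$. By convexity,
$$\mathcal R(X')\le\mathcal R(\hat X)\quad\text{whenever }X'\in\mathcal K\text{ and }\|\hat X-X^*\|_F\le\varepsilon.$$

Choose bases so that $X^*=\sum_{j\le r}s_jf_je_j^\top$. Put $Q=\sum_{j\le r}f_je_j^\top$ and
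$$\mathcal T=\{\Delta\in\mathcal K-X^*:\langle\Delta,Q\rangle\le-tr/2\}.$$
This set is compact and convex, and its elements have norm at least $t\sqrt r/2>\varepsilon$. So it suffices to show that $\mathcal A(\mathcal T)$ contains the ball of radius $\varepsilon$ around zero. By separation of convex sets, this is equivalent to
$$\min_{\|\nu\|=1}\max_{\Delta\in\mathcal T}\langle\nu,\mathcal A(\Delta)\rangle\ge\varepsilon. \tag{15}$$

**Gaussian comparison.** Let $\Gamma\in\mathbb R^{p\times d}$ and $g\in\mathbb R^n$ be independent standard Gaussians. By Gordon's min–max theorem, in the form of Thrampoulidis et al. (2015), the probability that (15) fails is at most
$$2\,\mathbb P\Big(\min_{\|\nu\|=1}\max_{\Delta\in\mathcal T}\big[\langle\Gamma,\Delta\rangle+\|\Delta\|_F\langle g,\nu\rangle\big]\le\varepsilon\sqrt n\Big).$$
Since $\|g\|=(1+o(1))\sqrt n$, it is enough to find w.h.p. one $\Delta\in\mathcal T$ with
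$$\langle\Gamma,\Delta\rangle/\sqrt n-\|\Delta\|_F\ge2\varepsilon. \tag{16}$$

**Construction of $\Delta$.** Apply Gram–Schmidt to $f_1,\dots,f_r,\Gamma e_1,\dots,\Gamma e_{r+r\ell}$, and call the new vectors $\gamma_1,\dots,\gamma_{r+r\ell}$. Then $\langle\Gamma e_j,\gamma_j\rangle=(1+o(1))\sqrt p$. Split $\{r+1,\dots,r+r\ell\}$ into sets $I_1,\dots,I_r$ of size $\ell$.

Form a random matrix by summing, independently over $j\le r$, one of the following two terms:

- with probability $1-t/s_j$, the term $\big(\sqrt{s_j^2-t^2}\,f_j+t\gamma_j\big)e_j^\top$;
- with probability $t/s_j$, the term $s_j\gamma_le_l^\top$, with $l$ uniform in $I_j$.

Every outcome lies in $\Omega$. The mean is $X^*+t\Delta_0+O(t^2)$ in nuclear norm, where
$$\Delta_0=-Q+\sum_{j\le r}\gamma_je_j^\top+\frac1\ell\sum_{l=r+1}^{r+r\ell}\gamma_le_l^\top.$$
This matrix satisfies
$$\langle\Delta_0,Q\rangle=-r,\qquad \|\Delta_0\|_F^2=2r+r/\ell,\qquad \langle\Gamma,\Delta_0\rangle=(2r+o(1))\sqrt p.$$

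Replace each outcome by $\varphi$ of its nearest net point. The new mean is $X^*+\Delta\in\mathcal K$, with $\|\Delta-t\Delta_0\|_F\le Ct^2+2\varepsilon$. In particular $\Delta\in\mathcal T$.

Moving to a net point is a change of rank at most $2r$, and w.h.p. $\|\Gamma\|\le C\sqrt p$. A union bound also gives, w.h.p.,
$$\max_{X\in\mathcal N}|\langle\Gamma,\varphi(X)-X\rangle|\le C\varepsilon\sqrt{p\log(1/\varepsilon)}.$$
The left side of (16) is therefore at least
$$c_2t-Ct^2-C\varepsilon\sqrt{\log(1/\varepsilon)}-o(1).$$
This exceeds $2\varepsilon$ when $t$ is small and $\varepsilon$ is much smaller. ∎

**Proof of Corollary 5.** Every interpolator $\hat X$ satisfies $\|\mathcal A(\hat X-X^*)\|=\|\xi\|=\sigma+o(1)<\varepsilon_0$. So if a minimum-$\mathcal R$ interpolator lies within $\varepsilon_0$ of $X^*$, Theorem 4 supplies another that does not. The claim about gradient descent is Theorem 3(a). ∎
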